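# Counting Changes in Highly Dependent Data: Two Series Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Change point estimation is studied for data whose segments come from arbitrary unknown stationary ergodic processes. From one such series the number of change points cannot be estimated. It is shown that two independent series with common change points are enough: an algorithm without parameters finds the number and the locations of the changes almost surely. More generally, if the series are driven by independent hidden sources, the changes can be counted if and only if no source drives all of the series.

The shortest admissible segment length is also determined. From $m$ independent series of length $n$, one can recover $\kappa\ge2$ change points with spacing $\ell\to\infty$ if and only if $\kappa\ell^m/n$ stays bounded away from zero. For hidden sources, $m$ is replaced by a fractional covering number. No mixing condition or rate of convergence is assumed.

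## 1 Introduction

Suppose that $m$ time series of length $n$ are recorded side by side, and that their distributions change at unknown times $\pi_1<\dots<\pi_\kappa$. Between the changes, each series follows a stationary ergodic process about which nothing else is known. The task is to find $\kappa$ and the change points.

For $m=1$ the number $\kappa$ cannot be estimated. Khaleghi and Ryabko [9] therefore proposed to output a sorted list whose first $\kappa$ entries approach the change points, leaving open where the list should end. Their method needs segments of length proportional to $n$. We show that both limitations disappear with a second series, and we determine exactly how short the segments may then be.

**Motivation.** A system is often observed through several sensors, subjects or repeated experiments. The design of an experiment says little about dependence in time, but it often guarantees that two recordings have separate sources of randomness.

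It is not clear in advance that this helps. Frequencies of an ergodic process can converge arbitrarily slowly, and averaging finitely many independent copies does not provide a rate. The gain comes from timing. A stationary process can imitate a change, but it cannot choose where to do so. Imitations in separate series rarely coincide, while true changes do.

**Related Work.** For one stationary ergodic series, a single change is located in [16], and a known number of changes in [11]. The list estimator of [9] takes a lower bound on the spacing as input. In [10] the changes are counted when the number of distinct distributions is also supplied. All these results require segments of linear length. The impossibility of counting is attributed there to Ryabko's theorem on discrimination [14]; see also the monograph [15]. Common changes in several series have a large literature, for example [1, 7, 18], which relies on independence in time or on quantitative bounds on the dependence.

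Several ingredients of our method are known. Harris [6] uses stationarity and a packing argument to control the level of a test of independence between two series. The telescoping identity in Lemma 1 is the simplest square function estimate of ergodic theory [8], and the same idea underlies selective prediction [3, 17]. Selecting the narrowest intervals first is taken from [2]. Dependence between series is handled by the inequalities of Finner [4] and Nelson [12]. Judging coincidences against the counts of individual detectors is an old practice in experimental physics.

**Results.** The dependence between the series is measured by an exponent $\gamma\ge1$, which equals $m$ for $m$ independent series.

1. In the asymptotic regime of [9], any $\gamma>1$ allows the change points to be counted and located almost surely. The algorithm knows neither $\gamma$, nor the spacing, nor the number of distributions (Theorem 1).
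2. The number of changes may grow, and the minimal segment length $\ell$ may be sublinear. If $\liminf\kappa\ell^\gamma/n>0$, there is a consistent list estimator. If also $\gamma>1$, the data determine where the list should end (Theorem 2). With two independent series, segments of length $\sqrt n$ suffice.
3. Both conditions are necessary for every network of hidden sources. Below the threshold on $\ell$, it does not help to know $\kappa\ge2$ and all the distributions (Theorem 3).

To our knowledge, these are the first consistent estimators of the number of change points for arbitrary stationary ergodic segments that use no information about the distributions involved. The linear segment length in [9] turns out to be the case $\gamma=1$ of the threshold $n^{1/\gamma}$.

**Organization.** Section 2 fixes notation and Section 3 states the problem. Section 4 presents the algorithms and theorems, with an informal explanation. The proofs are in Section 5. Section 6 gives examples and Section 7 lists open questions.

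## 2 Notation and definitions

Observations are real numbers. We write $a..b$ for a range of integers, $Y_{a..b}$ for $Y_a,\dots,Y_b$, and $\mathbb D$ for $\{1,2,4,\dots\}$. The frequency of a set $B\subseteq\mathbb R^q$ in a block of length $u\ge q$ is

$$\nu(Y_{1..u},B):=\frac1{u-q+1}\sum_{s=1}^{u-q+1}\mathbb I\{Y_{s..s+q-1}\in B\}.$$

For a stationary process $\rho$, let $\rho(B):=\rho(Y_{1..q}\in B)$. If $\rho$ is ergodic, the frequency of $B$ converges to $\rho(B)$ almost surely. The same holds backwards in time in the two-sided extension of $\rho$; see [5].

Enumerate the dyadic cubes of all dimensions, together with their complements, as $B_1,B_2,\dots$, in such a way that $B_k$ has dimension at most $k$. Put $\mathcal B_k:=\{B_1,\dots,B_k\}$. For any two different stationary processes $\rho,\rho'$, some $B_k$ satisfies $\rho(B_k)<\rho'(B_k)$.

**Definition 1** (Cut). *Let $k\le g\le h$ be positive integers. A point $t\in h..n-h$ is a $(k,g,h)$-cut of $Y_{1..n}$ if there are $B\in\mathcal B_k$ and $a\in\{0,\frac1k,\dots,\frac{k-1}k\}$ such that*

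$$\nu(Y_{t-u+1..t},B)\le a\quad\text{and}\quad \nu(Y_{t+1..t+u},B)\ge a+\tfrac1k\qquad\text{for all }u\in g..h. \tag{1}$$

This property depends only on $Y_{t-h+1..t+h}$. A $(k,g,h)$-cut is also a $(k,g,h')$-cut for every $h'\in g..h$.

## 3 Problem Formulation

We observe $m$ sequences $\mathbf x^i=X^i_{1..n}$, called *channels*, where $m$ is fixed. There are unknown non-random points $0=\pi_0<\pi_1<\dots<\pi_{\kappa+1}=n$. Each segment $X^i_{\pi_{j-1}+1..\pi_j}$ is generated by an unknown stationary ergodic process $\rho^i_j$. The segments of a channel may depend on each other in any way.

The change point $\pi_j$, $j\in1..\kappa$, *affects* channel $i$ if $\rho^i_j\ne\rho^i_{j+1}$. In the basic case every change point affects every channel. More generally, we fix a nonempty family $\mathcal G$ of nonempty sets of channels, called *groups*. We assume that each change point affects all channels of at least one group, without being told which group. The basic case is $\mathcal G=\{1..m\}$. A *joint* $(k,g,h)$-cut is a point that is a $(k,g,h)$-cut in every channel of some group.

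We consider two asymptotic regimes.

* In the **linear regime** of [9], the number $\kappa\ge0$ and the distributions are fixed, and $\pi_j=\lfloor n\theta_j\rfloor$ with $0=\theta_0<\theta_1<\dots<\theta_{\kappa+1}=1$. To give meaning to almost sure statements we follow [11]. Channel $i$ has $\kappa+1$ infinite rows, row $j$ has distribution $\rho^i_j$, and segment $j$ is an initial block of row $j$. (The proofs are the same if, in all channels, segment $j$ is read from positions $\pi_{j-1}+1..\pi_j$ of its row.)
* In the **general regime**, $\kappa$ and the change points depend on $n$ arbitrarily. All segments have length at least $\ell=\ell_n\to\infty$. Their distributions belong to an unknown finite set $\mathcal P$ that does not depend on $n$.

Identical channels carry no more information than a single one, so some condition on the dependence between channels is needed.

**Definition 2** (Exponent). *The channels have exponent $\gamma\ge1$ if, for every $G\in\mathcal G$ and all events $E_i$ such that $E_i$ is determined by channel $i$,*

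$$P\Big(\bigcap_{i\in G}E_i\Big)\le\max_{i\in G}P(E_i)^\gamma. \tag{2}$$

*In the linear regime, a channel here means its whole array of rows.*

Any channels have exponent $1$. Independent channels have exponent $\min_{G\in\mathcal G}|G|$.

Intermediate values arise from hidden sources. A *network* is a family $\mathcal E$ of sets of channels whose union is $1..m$. The data *follow* the network if there are independent random elements $\xi_e$, $e\in\mathcal E$, called sources, such that channel $i$ is a measurable function of $(\xi_e)_{e\ni i}$. Define

$$\gamma_G:=\min\Big\{\sum_e w_e:\ w_e\ge0,\ \sum_{e\ni i}w_e\ge1\text{ for all }i\in G\Big\},\qquad \gamma(\mathcal E):=\min_{G\in\mathcal G}\gamma_G. \tag{3}$$

Finner's inequality [4] states that $P(\bigcap_{i\in G} E_i)\le\prod_{i\in G} P(E_i)^{\alpha_i}$ whenever $\alpha_i\ge0$ and $\sum_{i\in e\cap G}\alpha_i\le1$ for all $e$. By linear programming duality, the largest possible value of $\sum_i\alpha_i$ is $\gamma_G$. Hence data that follow $\mathcal E$ have exponent $\gamma(\mathcal E)$.

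If some $e$ contains $G$, then $\gamma_G=1$. Otherwise $\alpha_i=1/(|G|-1)$ is allowed, and $\gamma_G>1$. Thus $\gamma(\mathcal E)>1$ exactly when no source drives a whole group.

**Definition 3** (Consistency). *An estimator outputs a finite set $S\subseteq1..n$.*

*In the linear regime it is strongly consistent if, almost surely, $|S|=\kappa$ for all large $n$ and the sorted elements $\hat\pi_j$ of $S$ satisfy $\hat\pi_j/n\to\theta_j$.*

*In the general regime it is consistent if, for every $\varepsilon>0$, with probability tending to one,*

$$|S|\le(1+\varepsilon)\kappa,\ \text{ and at least }(1-\varepsilon)\kappa\text{ change points are within }\varepsilon\ell\text{ of }S. \tag{4}$$

*A list is consistent if its first $\kappa$ entries (all entries, if there are fewer) form a consistent estimator.*

For $\varepsilon<1/2$, different change points in (4) are close to different elements of $S$. So if $\kappa$ is bounded, consistency means that $|S|=\kappa$ with probability tending to one and that every change is located with error $o_P(\ell)$.

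## 4 Theoretical Results

The first algorithm is for the linear regime. It surrounds each joint cut by an interval and keeps disjoint intervals, narrowest first.

---

**Algorithm 1** Counting and locating the change points

**input:** channels $\mathbf x^1,\dots,\mathbf x^m$

**initialize:** $S\leftarrow\varnothing$, with no stored intervals

**for** $k=\lfloor\log_2n\rfloor$ down to $1$:

1. Let $h$ be the largest element of $\mathbb D$ not exceeding $n/k$, and let $g\leftarrow2^{-k}h$. If $g<8k^2$, skip this $k$.
2. Go through the joint $(k,g,h)$-cuts $t$ from left to right. If $[t-h,t+h]$ meets no stored interval, store it and add $t$ to $S$.

**return:** $S$

---

**Theorem 1.** *In the linear regime, Algorithm 1 is strongly consistent whenever the channels have some exponent $\gamma>1$.*

The second algorithm is for short segments. It builds a list in the manner proposed in [9], giving priority to cuts that persist over long windows. It ends the list by comparing its length with a threshold computed from the numbers of cuts in the individual channels. The elements of $\mathbb D\cap[16,n]$ are called *levels*.

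---

**Algorithm 2** Ranking the change points and ending the list

**input:** channels $\mathbf x^1,\dots,\mathbf x^m$; for $S$ only, an exponent $\gamma$ and a lowest level $r_0$

**initialize:** $L\leftarrow()$ and $\beta\leftarrow1-1/\gamma$

**for** each level $r$, in decreasing order:

1. For all $i$ and $k\ge1$, let $C^i_k(r)$ be the set of $(k,k,2^kr)$-cuts of $\mathbf x^i$. Put
$$A(r):=\bigcup_k\bigcup_{G\in\mathcal G}\bigcap_{i\in G}C^i_k(r),\qquad N(r):=\sum_{i,k}|C^i_k(r)|.$$
2. Go through $t\in A(r)$ from left to right. Append $t$ to $L$ if its distance from every entry of $L$ exceeds $r$. Let $L(r)$ be the resulting list.
3. Put $T(r):=nr^{-\gamma}\,(rN(r)/n)^\beta$, where $0^0=1$.

**return:** the list $L$, and the set $S:=L(\hat r)$, where $\hat r$ is the smallest level $r\ge r_0$ with $|L(r)|>T(r)$. If there is no such level, $S:=\varnothing$.

---

**Theorem 2.** *In the general regime, let the channels have exponent $\gamma\ge1$, and consider the condition*

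$$\liminf_{n\to\infty}\ \kappa\,\ell^\gamma/n>0. \tag{5}$$

*(i) Under (5), the list $L$ is consistent.*

*(ii) Let $\gamma>1$, $r_0\to\infty$ and $r_0/\ell\to0$. Under (5), the estimator $S$ is consistent. If instead $\kappa=0$, then $P(S=\varnothing)\to1$.*

The list does not depend on $\gamma$ or $r_0$. In part (ii), the choice $r_0=\log n$ works whenever $\kappa\le n^{1-c}$ for some $c>0$.

The next theorem shows that the conditions of Theorems 1 and 2 cannot be relaxed.

**Theorem 3.** *Fix a family of groups and a network $\mathcal E$, and let $\gamma=\gamma(\mathcal E)$.*

*(i) If $\gamma=1$, no estimator $\hat\kappa$ satisfies $P(\hat\kappa=\kappa)\to1$ for all binary data that follow $\mathcal E$ in the linear regime with $\kappa\le1$.*

*(ii) Let $\kappa=\kappa_n\ge2$ and $\ell=\ell_n\to\infty$ be integer sequences with $(\kappa+1)\ell\le n$ for which (5) fails. Then there is a finite set $\mathcal P$ of binary stationary ergodic processes with the following property. For every estimator, even one that knows $\kappa$, $\ell$ and $\mathcal P$, there are data in the general regime that follow $\mathcal E$ and for which the probability of (4), with $\varepsilon=1/2$, tends to zero along a subsequence.*

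Thus, for every network, counting in the linear regime is possible if and only if $\gamma(\mathcal E)>1$. For $\kappa\ge2$, locating is possible if and only if (5) holds. When $\gamma(\mathcal E)>1$, not knowing $\kappa$ costs nothing in segment length, not even a logarithmic factor.

**Remark 1** (Computational complexity). For fixed $(B,a)$, each inequality in (1) compares a centred partial sum with its minimum over a sliding window. It can therefore be checked for all $t$ in $O(n)$ operations. Only $k\le\log_2n$ can give cuts. With a standard enumeration of the cubes, both algorithms take $O(n\operatorname{polylog}n)$ operations.

**Remark 2** (A bound for finite samples). By Lemma 1(i) below, a given point of a stationary sequence is a $(k,k,h)$-cut with probability at most $k^3/h$. Since $\sum_kk^32^{-k}=26$, when there is no change we have

$$P(L(r)\ne\varnothing)\le|\mathcal G|\,n\,(26/r)^\gamma$$

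for every $n$, every level $r$ and all stationary distributions.

We now explain informally why the theorems hold. Two cuts with the same $(B,a)$ cannot lie at a distance between $g$ and $h$, because the block between them would have both a high and a low frequency. So a stationary channel has a $(k,k,h)$-cut at a given place with probability $O(1/h)$. An energy identity improves this to a bound that is summable over dyadic scales, and in particular to $o(1/h)$.

By (2), the expected number of accidental joint cuts at scale $\ell$ is then $o(n/\ell^\gamma)$. A true change point, on the other hand, is a joint cut at that scale with high probability, by the ergodic theorem. Under (5) the true changes therefore outnumber the accidents.

For the converse, we build processes containing rare bursts of length $\ell$. When (5) fails, these bursts coincide by chance so often that a true segment cannot be picked out among them.

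## 5 Proofs

### 5.1 Two lemmas on cuts

**Lemma 1.** *Fix $k\ge1$ and any sequence $Y_{1..n}$. Let $\mathbb D_k:=\{h\in\mathbb D:h\ge8k^2\}$.*

*(i) For $k\le g\le h$, any $h$ consecutive integers contain at most $k^2g$ of the $(k,g,h)$-cuts.*

*(ii) There are numbers $b_h\ge0$, $h\in\mathbb D_k$, with $\sum_hb_h\le128k^5$, such that for every $g\in k..h$ the $(k,g,h)$-cuts can be covered by at most $b_hn/h$ intervals of $g$ consecutive integers.*

*(iii) Let $\rho$ be stationary, and choose $g_h\in k..h$ for each $h\in\mathbb D_k$. Let $p_h$ be the $\rho$-probability that a given interval of $g_h$ consecutive integers contains a $(k,g_h,h)$-cut of the two-sided process. Then*

$$\sum_{h\in\mathbb D_k}\frac h{g_h}\,p_h\le256k^5.$$

*Proof.* Fix a pair $(B,a)$ and consider the cuts that satisfy (1) with this pair. If two of them, $t<t'$, had $g\le t'-t\le h$, then $\nu(Y_{t+1..t'},B)$ would be at least $a+1/k$ and at most $a$. So their distance is less than $g$ or greater than $h$. There are $k^2$ pairs $(B,a)$, which proves (i).

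For the same pair, let $t_1$ be the first cut, and let $t_{l+1}$ be the first cut that is at least $t_l+g$. The intervals $t_l..t_l+g-1$ cover these cuts, and $t_{l+1}-t_l>h$. We bound the number of points $t_l$.

Let $q\le k$ be the dimension of $B$. Put $f(s):=\mathbb I\{Y_{s..s+q-1}\in B\}$ for $s\in1..n-q+1$, and $f(s):=0$ for all other integers. Define

$$M_h(s):=\frac1h\sum_{u=1}^hf(s+u),\qquad D^B_h(s):=M_h(s)-M_h(s-h).$$

Since $M_h(s)+M_h(s-h)=2M_{2h}(s-h)$, the parallelogram law for square-summable sequences gives $\|D^B_h\|^2=4\|M_h\|^2-4\|M_{2h}\|^2$. Therefore

$$\sum_{h\in\mathbb D}\|D_h^B\|^2\le4\|f\|^2\le4n. \tag{6}$$

Let $h\in\mathbb D_k$. The averages $M_h(t_l-h)$ and $M_h(t_l)$ differ by at most $k/h$ from the two frequencies in (1) with $u=h$. Hence

$$D^B_h(t_l)\ge\frac1k-\frac{2k}h\ge\frac3{4k}.$$

Consecutive values of $D^B_h$ differ by at most $2/h$, so $D^B_h(s)\ge1/(2k)$ whenever $0\le s-t_l\le h/(8k)$. These ranges of $s$ are disjoint, and each contains at least $h/(8k)$ integers. The number of points $t_l$ is thus at most $32k^3\|D^B_h\|^2/h$. Summing over $a$ and $B$, and using (6), gives (ii) with

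$$b_h:=\frac{32k^4}n\sum_{B\in\mathcal B_k}\|D^B_h\|^2.$$

For (iii), let $Y_{1..n}$ be generated by $\rho$, and let $Q_h$ be the number of integers $s$ for which $s+1..s+g_h$ contains a $(k,g_h,h)$-cut. By (ii), $Q_h\le2g_hb_hn/h$, so $\sum_h(h/g_h)Q_h\le256k^5n$. By stationarity, $EQ_h\ge(n-3h)p_h$. Restrict the sum to $h\le H$, take expectations and divide by $n$. Then let $n\to\infty$, and finally $H\to\infty$. $\square$

**Lemma 2.** *Let $\rho\ne\rho'$ be stationary ergodic.*

*(i) There are $k_0$, $B\in\mathcal B_{k_0}$ and $\delta>0$ such that, for $k_0\le k\le g\le h$, a point $t\in h..n-h$ is a $(k,g,h)$-cut whenever, for all $u\in g..h$,*

$$|\nu(Y_{t-u+1..t},B)-\rho(B)|\le\delta,\qquad|\nu(Y_{t+1..t+u},B)-\rho'(B)|\le\delta.$$

*(ii) Let $Y_{t-h+1..t}$ be generated by $\rho$ and $Y_{t+1..t+h}$ by $\rho'$. As $k\to\infty$, the probability that $t$ is a $(k,k,h)$-cut tends to one, uniformly in $h\ge k$ and in the joint distribution of the two blocks.*

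*Proof.* Choose $B$ with $3\delta:=\rho'(B)-\rho(B)>0$, and $k_0\ge2/\delta$ with $B\in\mathcal B_{k_0}$. The smallest multiple $a$ of $1/k$ that is at least $\rho(B)+\delta$ satisfies $a+1/k\le\rho'(B)-\delta$. This proves (i).

By (i), the probability of failure in (ii) is at most

$$\rho\Big(\sup_{u\ge k}|\nu(Y_{-u+1..0},B)-\rho(B)|>\delta\Big)+\rho'\Big(\sup_{u\ge k}|\nu(Y_{1..u},B)-\rho'(B)|>\delta\Big).$$

Both terms tend to zero by the ergodic theorem. $\square$

### 5.2 Proof of Theorem 1

We first show that accidental joint cuts occur only finitely often. We then show that every change point is eventually a joint cut, and finally examine the selection of intervals.

**Accidental cuts.** Fix a group $G$ and a row index $j$. For $k\ge1$ and $h\in\mathbb D$ with $g:=2^{-k}h\ge8k^2$, let $F_{k,h}$ be the event that some $t\in h..2kh$ is a $(k,g,h)$-cut of row $j$ in every channel of $G$.

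Cover $h..2kh$ by at most $2k2^k$ intervals of $g$ consecutive integers, starting at $h$. Let $p^i_{k,h}$ be the probability that one given interval contains such a cut of row $j$ of channel $i$. By (2),

$$P(F_{k,h})\le2k2^k\sum_{i\in G}(p^i_{k,h})^\gamma.$$

Lemma 1(iii) gives $\sum_hp^i_{k,h}\le256k^52^{-k}$. Since $\gamma>1$,

$$\sum_{k,h}P(F_{k,h})\le m\sum_k2k2^k\,(256k^52^{-k})^\gamma<\infty.$$

By the Borel–Cantelli lemma, almost surely only finitely many of these events occur, over all $G$ and $j$.

The algorithm uses the pair $(k,h)$ only when $n<2kh$. Suppose it finds a joint $(k,g,h)$-cut $t$ such that $[t-h,t+h]$ contains no change point. Then the window $t-h+1..t+h$ lies in a single segment, so $F_{k,h}$ occurs for the corresponding row and some group. Hence, almost surely, for all large $n$ every stored interval contains a change point. The stored intervals are disjoint, so $|S|\le\kappa$.

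**True cuts.** Let $\lambda:=\min_j(\theta_j-\theta_{j-1})$. Fix $k>4/\lambda$ that exceeds the constants $k_0$ of Lemma 2 for all pairs of different consecutive distributions.

Consider a row with distribution $\rho$ and a set $B\in\mathcal B_k$. By the ergodic theorem, the number of occurrences of $B$ starting in $1..s$ equals $s\rho(B)+o(n)$, uniformly in $s\le n$, almost surely. At iteration $k$ we have $g\ge2^{-k-1}n/k$. So the frequency of $B$ converges to $\rho(B)$ uniformly over all blocks of length at least $g$ within the first $n$ terms of the row.

Moreover, $h\le n/k$ is smaller than every segment length for large $n$. By Lemma 2(i), almost surely, for all large $n$ every change point is a joint cut at iteration $k$.

**Selection.** When $\pi_j$ is examined at iteration $k$, its interval is either stored or meets an interval stored earlier. Earlier intervals have radius at most $n/k$. In both cases, $S$ contains a point within $2n/k$ of $\pi_j$.

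As $4/k<\lambda$, these points are different for different $j$ when $n$ is large. Thus $|S|=\kappa$ and $|\hat\pi_j-\pi_j|\le2n/k$ for all large $n$. Since $k$ can be taken arbitrarily large, the theorem follows. $\square$

### 5.3 Proof of Theorem 2

The main step is Lemma 3. It shows that accidental joint cuts are few compared with $T(r)$, at all high levels simultaneously. We then exhibit a level at which most change points have been listed and the threshold is passed.

Since $A(2r)\subseteq A(r)$, we have $L(r)\subseteq A(r)$. The entries of $L(r)$ are more than $r$ apart, and every point of $A(r)$ is within $r$ of an entry.

Call $t$ *$r$-far* if $|t-\pi_j|\ge r/2$ for all $j\in0..\kappa+1$. Let $V(r)$ be the number of $r$-far points of $A(r)$. Points of $A(r)$ are at distance at least $2r$ from $0$ and $n$. Each change point is at distance less than $r/2$ from at most one entry of $L(r)$. Therefore

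$$|L(r)|\le\kappa+V(r). \tag{7}$$

For every level $r$ we have $2^kr\in\mathbb D_k$. Lemma 1(ii), with $g=k$, gives the deterministic bound

$$\sum_r\frac rn\,|C^i_k(r)|\le c_k:=128k^62^{-k}. \tag{8}$$

For $h\in\mathbb D_k$, let $p_k(h)$ be the largest probability, over $\rho\in\mathcal P$, that a given point is a $(k,k,h)$-cut. Put $p_k(h):=1$ for $h<8k^2$. If $t$ is $r$-far, the window of radius $r/2$ around $t$ lies in one segment. A cut remains a cut when its window is shortened, so

$$P(t\in C^i_k(r))\le p_k(r/2)\qquad\text{for every $r$-far }t. \tag{9}$$

Write $\varphi_{k,r}:=r\,p_k(r/2)$. These numbers do not depend on $n$. By Lemma 1(iii), with $g_h=k$,

$$\sum_{r\in\mathbb D,\ r\ge16}\varphi_{k,r}\le2\big(16k^2+256|\mathcal P|k^6\big)=:\Phi_k. \tag{10}$$

**Lemma 3.** *There is a function $\eta$, depending only on $m$, $\gamma$ and $\mathcal P$, such that $\eta(R)\to0$ as $R\to\infty$ and*

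$$\sum_{\text{levels }r\ge R}E\,\frac{V(r)}{T(r)}\le\eta(R),$$

*where $0/0:=0$.*

*Proof.* Fix $k$, $r$ and $G$. Let $U^i$ be the set of $r$-far points of $C^i_k(r)$, and put $V_{k,G}:=|\bigcap_{i\in G}U^i|$ and $p:=p_k(r/2)$. Then $V(r)\le\sum_{k,G}V_{k,G}$.

For $z>0$, the event $E_i:=\{t\in U^i,\ |U^i|\le z\}$ is determined by channel $i$, and $P(E_i)\le p$ by (9). Since $|U^i|\le N(r)$, inequality (2) gives

$$P\Big(t\in\bigcap_{i\in G}U^i,\ N(r)\le z\Big)\le p^{\gamma-1}\sum_{i\in G}P(E_i).$$

Summing over $t$,

$$E\big[V_{k,G}\,\mathbb I\{N(r)\le z\}\big]\le p^{\gamma-1}\sum_{i\in G}E\big[|U^i|\,\mathbb I\{|U^i|\le z\}\big].$$

Integrate against $\beta z^{-\beta-1}dz$ on $(0,\infty)$, or let $z\to\infty$ if $\beta=0$. With Jensen's inequality this yields

$$E\big[V_{k,G}N(r)^{-\beta}\big]\le p^{\gamma-1}\sum_{i\in G}\big(E|U^i|\big)^{1-\beta}.$$

Put $\psi^i_{k,r}:=(r/n)E|U^i|$. Multiplying by $n^{\beta-1}r^{\gamma-\beta}$, we obtain

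$$E\,\frac{V_{k,G}}{T(r)}\le\sum_{i\in G}\varphi_{k,r}^{\gamma-1}\,(\psi^i_{k,r})^{1-\beta}.$$

By (8), $\sum_r\psi^i_{k,r}\le c_k$, and by (9), $\psi^i_{k,r}\le\varphi_{k,r}$. As $\beta\le\gamma-1$, we also have $\varphi_{k,r}^{\gamma-1}\le\Phi_k^{\gamma-1-\beta}\varphi_{k,r}^\beta$. Hölder's inequality in $r$, together with (10), now gives

$$\sum_{r\ge R}E\,\frac{V(r)}{T(r)}\le m2^m\sum_k\Phi_k^{\gamma-1}\min\Big\{c_k,\ \sum_{r\in\mathbb D,\ r\ge \max(R,16)}\varphi_{k,r}\Big\}^{1/\gamma}=:\eta(R).$$

Each term tends to zero as $R\to\infty$, by (10). The terms are dominated by the summable sequence $\Phi_k^{\gamma-1}c_k^{1/\gamma}$. Hence $\eta(R)\to0$. $\square$

*Proof of Theorem 2.* Assume (5), write $\Lambda:=\kappa\ell^\gamma/n$, and fix $\varepsilon\in(0,1/4)$. We show that (4) holds, with $2\varepsilon$ in place of $\varepsilon$, with probability at least $1-\varepsilon-o(1)$. This suffices, because the event (4) grows with $\varepsilon$.

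As $\mathcal P$ is finite, Lemma 2(ii) gives $k_*$ such that, for every $h\in k_*..\ell$, each change point is a joint $(k_*,k_*,h)$-cut with probability at least $1-\varepsilon^2$. Let $r_*$ be the largest element of $\mathbb D$ not exceeding $\varepsilon2^{-k_*}\ell$. For large $n$ it is a level, and $c\ell\le r_*\le\varepsilon\ell$ with $c:=\varepsilon2^{-k_*-1}$.

Let $\Omega$ be the event that at least $(1-\varepsilon)\kappa$ change points belong to $A(r_*)$. By Markov's inequality, $P(\Omega)\ge1-\varepsilon$. On $\Omega$, these change points are within $\varepsilon\ell$ of distinct entries of $L(r_*)$. We also have

$$\frac{T(r_*)}\kappa\le\frac1{c^\gamma\Lambda}\Big(\frac{r_*N(r_*)}n\Big)^\beta,\qquad \frac{r_*N(r_*)}n\le m\sum_kc_k. \tag{11}$$

(i) By (5) and (11), $T(r_*)/\kappa$ is bounded by a constant for large $n$. Lemma 3 then shows that $V(r_*)\le\varepsilon\kappa$ with probability tending to one. In that case, by (7), the first $\kappa$ entries of $L$ include all but at most $\varepsilon\kappa$ entries of $L(r_*)$. On $\Omega$, at least $(1-2\varepsilon)\kappa$ change points are therefore within $\varepsilon\ell$ of these entries.

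(ii) We first show that $T(r_*)/\kappa\to0$ in probability. Passing to subsequences, we may assume that $\Lambda\to\infty$ or that $\Lambda$ is bounded. In the first case the claim follows from (11).

In the second case, $\kappa\ell/n=\Lambda\ell^{1-\gamma}\to0$. By Lemma 1(i), at most $k^3$ points of $C^i_k(r_*)$ lie at distance less than $r_*/2$ from a given change point. Together with (9) and (10), this gives, for each fixed $k$,

$$\frac{r_*}n\,E|C^i_k(r_*)|\le\varphi_{k,r_*}+k^3\,\frac{\kappa r_*}n\longrightarrow0.$$

By (8), the left side is at most $c_k$. Dominated convergence gives $E[r_*N(r_*)/n]\to0$. Since $\beta>0$, the claim follows from (5) and (11).

Consequently, on $\Omega$ and outside an event of probability $o(1)$,

$$|L(r_*)|\ge(1-\varepsilon)\kappa>T(r_*).$$

For large $n$ we have $r_*\ge r_0$. So $\hat r$ exists, $\hat r\le r_*$, and $S\supseteq L(r_*)$. This gives the second requirement in (4).

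By Lemma 3 and Markov's inequality, with probability at least $1-\eta(r_0)/\varepsilon$,

$$V(r)\le\varepsilon T(r)\quad\text{for all levels }r\ge r_0. \tag{12}$$

On this event, (7) gives $|S|\le\kappa+\varepsilon T(\hat r)\le\kappa+\varepsilon|S|$. Hence $|S|\le(1+2\varepsilon)\kappa$, which is the first requirement.

Finally, (7) and (12) do not use (5). If $\kappa=0$, they imply $|L(r)|\le T(r)$ for all levels $r\ge r_0$, so $S=\varnothing$. $\square$

### 5.4 Proof of Theorem 3

**Part (i).** Choose a group contained in some $e\in\mathcal E$. Let all channels of this group be copies of one binary sequence, and let the other channels be identically zero. An estimator as in (i) then gives an estimator $\hat\kappa_n$ for a single binary sequence.

That no such estimator exists is stated in [9] as a consequence of [14]. We give a direct argument, because a sequence without a change is one stationary trajectory, while [14] concerns two separate samples.

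In the weak topology, the stationary binary processes form a compact metrizable convex set, and the ergodic ones form a dense $G_\delta$ subset $\mathcal M$ [13]. For each $d$, the set

$$O_d:=\{\rho\in\mathcal M:\ \rho(\hat\kappa_n\ne0)>1/2\text{ for some }n\ge d\}$$

is open in $\mathcal M$. We show that it is dense.

Take any nonempty convex open set $O$ of stationary processes, and two different ergodic processes $\rho,\rho'\in O$. Concatenate independent blocks of length $n$, generated alternately by $\rho$ and $\rho'$. Then delete an initial piece whose length is uniform on $0..2n-1$.

The resulting process $\sigma_n$ is an i.i.d. sequence of blocks of length $2n$ with a uniform phase, so it is stationary ergodic. It converges to $(\rho+\rho')/2$, so $\sigma_n\in O$ for large $n$.

Apart from an event of probability $1/n$, the first $n$ symbols of $\sigma_n$ consist of two independent segments, one from $\rho$ and one from $\rho'$, joined at a uniformly distributed point. For each fixed $\theta_1\in(0,1)$, and for both orders of the two processes, the estimator outputs $1$ with probability tending to one. Integrating over $\theta_1$ and using dominated convergence, we get $\sigma_n(\hat\kappa_n=1)\to1$. Thus $\sigma_n\in O\cap O_d$ for large $n$.

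By Baire's theorem, some $\rho\in\mathcal M$ belongs to every $O_d$. The estimator is inconsistent on data generated by this $\rho$ with no change.

**Part (ii).** We construct the processes, insert segments at random positions, and compute the conditional distribution of these positions.

*The processes.* Let the group $G$ and the weights $(w_e)$ attain the minima in (3). Channels outside $G$ are identically zero. Since (5) fails, there are sample sizes $n_1<n_2<\cdots$ such that

$$\kappa\ell^\gamma/n\le2^{-(v+1)\gamma}/v\qquad\text{for }n=n_v. \tag{13}$$

Put $\tau_v:=2^{-v-1}/\ell_{n_v}$. Source $e$ consists of independent Bernoulli variables $\xi_e(v,s)$, for $v\ge1$ and $s\in\mathbb Z$, with success probability $\tau_v^{w_e}$.

Say that channel $i\in G$ *fires* at $(v,s)$ if $\xi_e(v,s)=1$ for all $e\ni i$. This has probability at most $\tau_v$. Let $Z^i_t:=1$ if channel $i$ fires at some $(v,s)$ with $s<t\le s+\ell_{n_v}$, and $Z^i_t:=0$ otherwise.

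The process $Z^i$ is a stationary function of an i.i.d. sequence, so it is ergodic. It differs from the constant process $1$, because $P(Z^i_t=1)\le\sum_v\ell_{n_v}\tau_v=1/2$. Let $\mathcal P$ consist of the distributions of the $Z^i$ and the two constant processes.

*The change points.* Fix $n=n_v$, and put

$$K:=\lfloor\kappa/2\rfloor,\qquad W:=\lfloor n/(2K+1)\rfloor,\qquad p:=\tau_v^\gamma.$$

For large $v$ we have $W\ge n/(2\kappa)$. By (13), as $v\to\infty$,

$$Wp\to\infty,\qquad W/\ell\to\infty,\qquad \ell p\le\ell\tau_v\to0. \tag{14}$$

Take $v$ so large that $W\ge3\ell$. For $c\in1..K$, choose a point $s_c$ in $J_c:=(2c-1)W+1\,..\,2cW$. In each channel $i\in G$, put $X^i_t:=1$ on the intervals $s_c+1..s_c+\ell$, and also on $n-\ell+1..n$ if $\kappa$ is odd. Elsewhere put $X^i_t:=Z^i_t$.

For every fixed choice of $(s_c)$, these data follow $\mathcal E$. They have exactly $\kappa$ change points, each affecting all channels of $G$. All segments have length at least $\ell$ and distributions in $\mathcal P$.

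*The conditional distribution.* Now draw the $s_c$ uniformly from $J_c$, independently of each other and of the sources. Let $\xi'$ be obtained from $\xi$ by setting $\xi_e(v,s_c):=1$ for all $e$ and $c$. The data are a function of $\xi'$ alone: build the processes $Z^i$ from $\xi'$, and add the final segment if $\kappa$ is odd. Put

$$H_c:=\{s\in J_c:\ \xi'_e(v,s)=1\text{ for all }e\}.$$

This set contains $s_c$. Given $s_c$, it contains every other point of $J_c$ independently with probability $p$.

Consider the variables $\xi'_e(v,t)$ with $e\in\mathcal E$ and $t\in J_c$. Given $s_c=s$, their distribution has density $\mathbb I\{s\in H_c\}/p$ with respect to the distribution of the unmodified variables. Together with $s_c$, they are independent of the rest of $\xi'$. By Bayes' formula, conditionally on $\xi'$, the point $s_c$ is uniform on $H_c$.

*Failure of the estimator.* Let $S$ be the output of an estimator, possibly randomized. Replace it by $\varnothing$ when $|S|>2\kappa$, since (4) with $\varepsilon=1/2$ fails in either case.

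Say that $z\in S$ *hits* $s$ if $s-\ell/2\le z\le s+3\ell/2$. Call $s\in H_c$ *isolated* if no other point of $H_c$ is within $2\ell$ of it. The sets $J_c$ are more than $2\ell$ apart, so each $z$ hits at most one isolated point of $\bigcup_cH_c$.

Conditioning on $\xi'$ and $S$, we see that the expected number of $c$ for which $s_c$ is hit and isolated, and $|H_c|\ge Wp/2$, is at most $4\kappa/(Wp)$. The point $s_c$ fails to be isolated with probability at most $4\ell p$. By Chebyshev's inequality, $P(|H_c|<Wp/2)\to0$.

By (14), the expected number of points $s_c$ that are hit is therefore $o(\kappa)$. For each $v$, some non-random choice of $(s_c)$ satisfies the same bound. Fix these choices. With probability tending to one, fewer than $\kappa/12$ of the points $s_c$ are hit.

If $s_c$ is not hit, neither $s_c$ nor $s_c+\ell$ is within $\ell/2$ of $S$. The only other change point is $n-\ell$, which is present only when $\kappa\ge3$. So fewer than $\kappa/6+\kappa/3=\kappa/2$ change points are within $\ell/2$ of $S$, and (4) fails for $\varepsilon=1/2$. $\square$

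## 6 Examples

The table evaluates (3) for several networks. Except in the last row, every change affects every channel. The last column gives the order of $\ell$ that is necessary and sufficient for locating a bounded number $\kappa\ge2$ of changes.

| Network | $\gamma$ | Counting | Segment length |
|---|---|---|---|
| One channel, or a source common to all | $1$ | impossible | $n$ |
| Two independent channels | $2$ | possible | $n^{1/2}$ |
| Three channels, with a source for each pair | $3/2$ | possible | $n^{2/3}$ |
| $m\ge2$ channels, with a source for each set of $m-1$ | $m/(m-1)$ | possible | $n^{1-1/m}$ |
| Independent channels, each change affecting at least $s\ge2$ | $s$ | possible | $n^{1/s}$ |

In the third row no two channels need be independent. In the last row the affected channels are unknown and may differ from one change to the next.

The positive results also apply outside networks. Suppose two channels are arbitrary measurable functions of two jointly Gaussian families, and that every correlation between the linear spans of the families is at most $\varrho<1$. Nelson's hypercontractive inequality [12] gives

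$$P(E_1\cap E_2)\le\big(P(E_1)P(E_2)\big)^{1/(1+\varrho)}.$$

The channels thus have exponent $2/(1+\varrho)>1$. Algorithm 1 counts their common changes however close $\varrho$ is to $1$, and without knowing $\varrho$.

## 7 Outlook

Counting changes in stationary ergodic data does not require any restriction on the dependence in time. It is enough to observe the changes in channels that are not all driven by one source. The same property of the channels determines how short the segments may be.

Some questions remain. The list in Algorithm 2 adapts to the exponent, but its stopping rule needs a valid value of $\gamma$. We do not know whether short segments can be counted at the optimal threshold when the network is unknown. Our constants were chosen to keep the proofs short, and the algorithms have not been tested numerically. It would also be interesting to find the threshold when the number of channels grows with $n$ and each change affects only a small fraction of them.

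## References

[1] J. Bai. Common breaks in means and variances for panel data. *Journal of Econometrics*, 157:78–92, 2010.

[2] R. Baranowski, Y. Chen, and P. Fryzlewicz. Narrowest-over-threshold detection of multiple change points and change-point-like features. *Journal of the Royal Statistical Society B*, 81:649–672, 2019.

[3] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

[4] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20:1893–1901, 1992.

[5] R. Gray. *Probability, Random Processes, and Ergodic Properties*. Springer, 1988.

[6] K. D. Harris. A shift test for independence in generic time series. arXiv:2012.06862, 2020.

[7] L. Horváth and M. Hušková. Change-point detection in panel data. *Journal of Time Series Analysis*, 33:631–648, 2012.

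[8] R. L. Jones, R. Kaufman, J. M. Rosenblatt, and M. Wierdl. Oscillation in ergodic theory. *Ergodic Theory and Dynamical Systems*, 18:889–935, 1998.

[9] A. Khaleghi and D. Ryabko. Locating changes in highly dependent data with unknown number of change points. In *NIPS*, 2012.

[10] A. Khaleghi and D. Ryabko. Asymptotically consistent estimation of the number of change points in highly dependent time series. In *ICML*, pages 539–547, 2014.

[11] A. Khaleghi and D. Ryabko. Nonparametric multiple change point estimation in highly dependent time series. *Theoretical Computer Science*, 620:119–133, 2016.

[12] E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12:211–227, 1973.

[13] K. R. Parthasarathy. On the category of ergodic measures. *Illinois Journal of Mathematics*, 5:648–656, 1961.

[14] D. Ryabko. Discrimination between B-processes is impossible. *Journal of Theoretical Probability*, 23:565–575, 2010.

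[15] D. Ryabko. *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series*. Springer, 2019.

[16] D. Ryabko and B. Ryabko. Nonparametric statistical inference for ergodic processes. *IEEE Transactions on Information Theory*, 56(3), 2010.

[17] M. Qiao and G. Valiant. A theory of selective prediction. In *COLT*, 2019.

[18] D. Siegmund, B. Yakir, and N. R. Zhang. Detecting simultaneous variant intervals in aligned sequences. *Annals of Applied Statistics*, 5:645–668, 2011.
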